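# When Crowdsourced Queues Add Servers and Buffers: The Price of Anarchy under Poisson Arrivals and Exponential Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourcing platforms let a customer choose a server from the queue lengths that earlier customers reported. Li, Duan and Shroff showed that such human-in-the-loop learning (HILL) has infinite price of anarchy (PoA), and gave bounds that improve with the number $N$ of servers and the buffer size $K$. We determine how far servers and buffers can help. We study the continuous-time version of their model, with Poisson arrivals of rate $\lambda$, identical exponential servers of rate $\mu$, linear waiting costs and long-run average welfare. The PoA is the worst case over the utility parameters.

Without buffers, the PoA is exactly $1+\lambda/\mu$ for every $N$. With any finite $K\ge1$, it is infinite for every $N$ and every load, because the loss diverges as the retrial cost grows. With unlimited buffers, it is finite exactly when $\lambda\le N\mu$. It then lies between $1+\lambda/\mu$ and $(1+\lambda/\mu)(1+C\lambda/(N\mu))$ for an absolute constant $C$. Hence no choice of $N$ and $K$ brings the PoA below $1+\lambda/\mu$, which grows linearly in $N$ at fixed utilization. We also show that in the original slotted, discounted model the PoA is infinite for every $N$ and every finite $K$, so the multi-server upper bound stated there does not hold.

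## I. Introduction

Many restaurants, car parks and attractions publish no live congestion data. Their customers rely instead on reports left by earlier visitors. A report ages, and it is refreshed only when somebody else tries the same server.

Li, Duan and Shroff [1] model this process with one reliable server and $N$ variable servers of buffer size $K$. With one arrival per time slot, they prove that myopic customers cause an infinite PoA when $N=1$. Their results also suggest that capacity is a remedy. Their lower bound decreases in $K$, and [1, Proposition 2] states an upper bound that tends to $1$ as $N\to\infty$. On that basis they concentrate their mechanism design on a single variable server.

More is known when information does not age. In Naor's observable queue [2], Gilboa-Freedman, Hassin and Kerner [3] showed that the PoA becomes unbounded exactly when the arrival rate exceeds the service rate. In an unobservable queue, selfish entry can consume the whole surplus [4]. Between these extremes, Wang and Hu [5] compare welfare under shared, full and no information at one facility. Lin and Ross [6] study a gatekeeper who learns only through the customers it admits, and Hassin and Ravner [7] study closing an unobservable queue for a fixed time after each admission. To our knowledge, no tight finite PoA is known for servers observed through customer reports.

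We ask how small this PoA can be made by choosing $N$ and $K$. Two difficulties arise.

- *The optimum is a partially observed control problem.* We have no formula for it, and an exact constant needs a benchmark that also pays for stale information. We compare both the planner and the myopic customers with one Erlang loss system driven by the same arrivals.
- *Customers rank estimates of the queues.* Near full load, first-moment arguments do not suffice. We must control the estimation errors uniformly in $N$.

Our contributions follow. The first three concern Poisson arrivals, identical exponential servers, linear waiting costs and long-run average welfare.

- *Exact PoA without buffers.* For $K=0$ the PoA is $1+\lambda/\mu$ for every $N$ (Theorem 1). Even with fixed costs and utilization $1/2$, the total myopic surplus can stay bounded while the optimal surplus grows linearly in $N$ (Corollary 1).
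- *Unbounded loss with finite buffers.* For $1\le K<\infty$ the PoA is infinite, however light the load and however many servers there are (Theorem 2). The construction lets the retrial cost grow.
- *A sharp load threshold with unlimited buffers.* For $K=\infty$ the PoA is finite if and only if $\lambda\le N\mu$. In that range it is within a constant factor of $1+\lambda/\mu$, and it converges to this value as $N\to\infty$ (Theorem 3).
- *A counterexample in the slotted model.* The bound of [1, Proposition 2] fails for every finite $K$ (Theorem 4).

Section II gives the model and Section III defines the policies. Sections IV and V study servers and buffers, respectively. Section VI treats the slotted model and Section VII concludes. The proofs are in the appendices, and Table I lists the main notation.

## II. System Model

We use the continuous-time version of the model of [1], which is mentioned in its first footnote. Customers arrive as a Poisson process of rate $\lambda$. There is one reliable server, and there are $N$ variable servers. Each variable server works in order of arrival, has independent exponential service times of rate $\mu$, and holds at most $K+1$ customers, where $K\in\{0,1,\dots,\infty\}$.

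We measure time so that $\mu=1$, and write $a=\lambda/\mu$ and $u=a/N$.

**Table I. Key notation**

| Notation | Meaning |
|---|---|
| $a$, $u$ | Offered load $\lambda/\mu$ and utilization $a/N$ |
| $k$, $\alpha$ | Last report at a server and its age |
| $\theta$, $c$ | Surplus from an empty server, and retrial cost |
| $g(\alpha,k)$ | Expected surplus of a visit |
| $W$, $W^*$ | Myopic and optimal surplus per unit time |
| $\eta$, $s$, $\bar k$ | Myopic visit rate, mean surplus per visit, and mean report |
| $\eta_A$ | Admission rate of an Erlang system with holding time $A$ |

### A. Learning from Customer Reports

A customer who *visits* a variable server and finds $q\le K$ customers joins it and reports $q+1$. A customer who finds $K+1$ is blocked and reports $K+1$. As in [1], a blocked customer moves at once to an untried variable server or to the reliable server.

The *history* consists of all past arrivals, visits and reports. Departures are not observed. Given the history, a server whose last report is $k$, of age $\alpha$, holds $(k-P_\alpha)_+$ customers, where $P_\alpha$ is Poisson with mean $\alpha$. The system starts empty, with $k=0$ and $\alpha=\infty$ at every server.

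### B. Customers' Utilities

The reliable server gives utility $r_1>0$. Joining behind $q$ customers gives $r_2-h(q+1)$, where $h>0$. Each blocked visit costs $c>0$. These are the utilities of [1] without discounting.

Scale utility so that $h=1$, and put $\theta=r_2-1-r_1$. A customer's *surplus* is its utility minus $r_1$. It is the sum, over the customer's visits, of
$$d(q)=\begin{cases}\theta-q,&q\le K,\\-c,&q=K+1.\end{cases}$$
A visit therefore has expected surplus
$$g(\alpha,k)=\mathbb E\,d\big((k-P_\alpha)_+\big).$$
If $\theta\le0$, no visit has positive surplus and there is no efficiency loss. We assume $\theta>0$.

## III. Formulation of the Two Policies

### A. The Myopic Policy

**Definition 1 (Myopic policy [1]).** A customer visits an untried variable server with the largest $g$, provided that this value is nonnegative. Otherwise it uses the reliable server. A blocked customer applies the same rule again. Ties among variable servers are broken by any rule based on the history.

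The *surplus rate* of a policy is the lower limit, as $T\to\infty$, of its expected total surplus in $[0,T]$ divided by $T$. Let $W$ be the myopic surplus rate.

We also use three long-run averages of the myopic policy: the visit rate $\eta$, the mean surplus per visit $s=W/\eta$, and the mean report $\bar k$. Appendix A defines them precisely.

### B. The Social Optimum

A planner may direct every visit using the whole history and randomization. Let $W^*$ be the supremum of the surplus rates of such policies. Clearly $W\le W^*\le a\theta$.

**Definition 2 (Price of anarchy).** For fixed $N$, $K$ and $a$,
$$\mathrm{PoA}_{N,K}(a)=\sup_{r_1,r_2,c}\frac{ar_1+W^*}{ar_1+W}=\sup_{\theta,c}\frac{W^*}{W}.$$

The second equality follows by letting $r_1\to0$ with $\theta$ fixed. The worst case in [1] also lets $r_1\to0$.

## IV. PoA Analysis: How Far More Servers Can Help

In this section we bound the surplus of a myopic visit and the number of visits. The two bounds together give the exact PoA without buffers.

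### A. Surplus per Visit and Number of Visits

Call a variable server *open* if $g\ge0$, and *closed* otherwise. For $K\in\{0,\infty\}$, the function $g$ increases with age. A report $k$ then closes the server for a fixed time $H_k\ge0$, after which it stays open until its next visit.

**Lemma 1.** *If $K\in\{0,\infty\}$, then $s\ge\theta/(1+a\bar k)$.*

The proof is in Appendix B. A server that has just opened must at least wait for the next arrival, and its value grows during that wait.

**Definition 3 (Gated instance).** An instance is *gated* with parameter $A$ if either

- $K=0$ and $A=\ln(1+c/\theta)$, or
- $K=\infty$, $\theta\le1/e$ and $A=\ln(1/\theta)$.

In both cases, every possible report $k\ge1$ satisfies
$$g(\alpha,k)\le g(\alpha,1)=\theta\big(1-e^{A-\alpha}\big).\tag{1}$$
Thus $H_k\ge H_1=A$.

Consider an Erlang loss system with $N$ circuits and arrival rate $a$, in which each admitted call holds a circuit for time $A$. Let $\eta_A$ be its admission rate. By Erlang's formula [8], the long-run probability of $j$ free circuits is proportional to $(aA)^{N-j}/(N-j)!$ for $0\le j\le N$. Consecutive probabilities have ratio at most $N/(aA)$. The mean number of free circuits is $N-A\eta_A$, so comparison with a geometric distribution gives
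$$0\le N-A\eta_A\le\frac{N}{aA-N}\qquad\text{if }aA>N.\tag{2}$$

**Lemma 2.** *In a gated instance, $\bar k-1\le e^{-A}$, $A\eta\le N$, and*
$$W^*\le\theta\eta_A,\qquad \eta_A\le\big(1+5(\bar k-1)\big)\eta.$$

The proof is in Appendix C. The planner gains only from visits at age at least $A$, and no schedule fits in more such admissions than the Erlang system does. Myopic customers visit almost as often. Their loss comes from visiting too early.

### B. The Exact PoA without Buffers

**Proposition 1.** *Fix $N$, $a$ and $K\in\{0,\infty\}$. Along gated instances with $A\to\infty$, we have $\liminf W^*/W\ge1+a$.*

The proof is in Appendix D. Intuitively, when $A$ is large the servers open one at a time. The value of an open server grows at the speed of that one server, while the whole arrival stream competes to claim it. Each visit therefore keeps only a fraction $\mu/(\lambda+\mu)$ of $\theta$.

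**Theorem 1.** *For every $N\ge1$ and $a>0$,*
$$\mathrm{PoA}_{N,0}(a)=1+a.$$

Indeed, every report equals $1$ when $K=0$. Lemmas 1 and 2 then give $W^*\le\theta\eta\le(1+a)W$, and Proposition 1 gives the reverse bound.

A loss of this order does not need extreme costs.

**Corollary 1.** *Let $K=0$. Fix $\theta$, $c$ and $u$ with $uA>1$, and let $a=uN$. For every $N$,*
$$W\le\frac{\theta}{uA-1},\qquad W^*\ge\frac{(1-1/e)\,\theta}{A+1}\Big(N-\frac1{uA-1}\Big).$$

The proof is in Appendix D. For example, take $u=1/2$ and $c=10\theta$. All $N$ servers together then produce a myopic surplus rate below $5.1\,\theta$, whereas the planner obtains at least $0.18\,\theta(N-5.1)$.

## V. PoA Analysis: How Far Buffers Can Help

We now show that the worst case is not monotone in the buffer size.

### A. Finite Buffers

**Theorem 2.** *Fix $N\ge1$, $a>0$ and $1\le K<\infty$, and let $\theta=K+1$. As $c\to\infty$,*
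$$W=O\Big(\frac1{\ln c}\Big),\qquad W^*=\Omega\Big(\frac1{\ln\ln c}\Big),$$
*with constants depending on $N$, $K$ and $a$. Hence $\mathrm{PoA}_{N,K}(a)=\infty$.*

The proof is in Appendix E. A customer who sees a report of at most $K$ cannot be blocked, so it is willing to join. If it takes the last place, its report keeps everybody away for a time of order $\ln c$. The planner makes such reports rare by pausing for a much shorter time. The divergence we prove is slow, but it holds at every load.

### B. Unlimited Buffers

With $K=\infty$ nobody is blocked. Little's law gives a first estimate.

**Lemma 3.** *If $K=\infty$, then $W^*/W\le1+u\bar k/s$ and $\bar k-1\le u\bar k$.*

The proof is in Appendix F. The lemmas so far suffice unless $\theta$ is large and the system is almost fully loaded. The next lemma covers that case, including $u=1$. From now on, $C$ denotes an absolute constant that may change from line to line.

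**Lemma 4.** *If $K=\infty$, $\theta\ge300$, $1/2<u\le1$ and $(1-u)\theta<2$, then $\theta\le CW$.*

The proof is in Appendix G. Intuitively, random fluctuations leave at least order $1/\theta$ servers idle on average, and refilling an empty server yields a surplus of order $\theta^2$. The main work is to show that estimation errors do not cancel this gain.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $N\ge1$ and $0<a\le N$,*
$$1+a\le\mathrm{PoA}_{N,\infty}(a)\le(1+a)\Big(1+\frac{Ca}{N}\Big).$$
*If $a>N$, then $\mathrm{PoA}_{N,\infty}(a)=\infty$.*

The proof is in Appendix H. The load threshold found in [3] for one observable server thus persists with many servers and stale reports. Theorems 1–3 together give
$$\min_{N,K}\mathrm{PoA}_{N,K}(a)=1+a.$$

*Remark.* More servers do help when $a$ and all utility parameters are fixed. At most $a$ servers are busy on average, so the smallest conditional probability that a server is busy has time average at most $u$. For finite $K$ this gives $W\ge a(\theta-u\max\{K,\theta+c\})$, and hence $W^*/W\to1$ as $N\to\infty$. Lemmas 1 and 3 give the same limit for $K=\infty$. By Theorems 1–3, this convergence is never uniform over the utility parameters.

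## VI. The Slotted, Discounted Model

In the original model of [1], one customer arrives in each slot. We take geometric service times with parameter $\mu\in(0,1)$, and drop the normalizations of Section II. Utilities and welfare are discounted by $\rho\in(0,1)$. With $\beta=\mathbb E\rho^{S}$ for a service time $S$, joining behind $q\le K$ customers gives
$$R_2(q)=\beta^qr_2-h\,\frac{1-\beta^{q+1}}{1-\rho}.\tag{3}$$
The PoA is the supremum, over the parameters and the initial reports, of the ratio $V^*/V^{(m)}$ of optimal to myopic discounted welfare.

The bound stated in [1, Proposition 2] is $\lceil(K+1)/\max\{\lfloor N\mu-1\rfloor,0\}\rceil$, which is finite for large $N$.

**Theorem 4.** *In the slotted model, the PoA is infinite for every $N\ge1$, every finite $K\ge0$ and every $\mu\in(0,1)$. For $K=0$ this holds for each fixed $\rho$.*

The proof is in Appendix I. It extends the indifference construction of [1, Theorem 1] to $N$ servers visited in rotation. For $K\ge1$ our example lets $\rho\to0$.

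## VII. Conclusions

With Poisson arrivals, identical exponential servers and linear waiting costs, the best long-run guarantee that servers and buffers can give myopic HILL is $1+\lambda/\mu$. Bufferless servers attain it for every $N$, unlimited buffers approach it as $N$ grows, and finite positive buffers give no finite guarantee. Mechanism design is therefore needed for many servers as well as for one.

We have not determined the exact PoA for unlimited buffers at finite $N$, and it may equal $1+\lambda/\mu$ whenever $\lambda\le N\mu$. Our upper bounds also use memoryless service. Extending them to other log-concave service times remains open.

## Appendix A: Conventions and Basic Facts

**Averages.** Choose horizons $T\to\infty$ along which the myopic average surplus tends to $W$. Pass to a subsequence along which the countably many averages used below converge. For a process $F_t$, and for a quantity $G$ attached to visits, write
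$$\langle F\rangle=\lim\frac1T\int_0^T\mathbb EF_t\,dt,\qquad [G]=\lim\frac1T\,\mathbb E\sum_{\text{visits in }[0,T]}G.$$
Inside $[\cdot]$, the letter $k$ denotes the report that the visit produces. Thus $\eta=[1]$, $W=[g]$ and $\bar k=[k]/\eta$. Positivity of $\eta$ follows from (7) when $K=0$ and from (9) when $K=\infty$. Neither is proved by dividing by $\eta$.

Our bounds hold along every such convergent subsequence, whatever its limiting surplus, so they also hold for lower and upper limits. We use freely that Poisson arrivals see time averages of processes determined by the past [9]. Each server's departures are generated by an independent unit-rate Poisson clock.

**Mean queue lengths.** For $k\ge1$, let $m(\alpha,k)=\mathbb E(k-P_\alpha)_+$. Then
$$\max\{k-\alpha,e^{-\alpha}\}\le m\le2^ke^{-\alpha/2},\qquad \frac mk\le-\frac{\partial m}{\partial\alpha}\le m.\tag{4}$$
The lower bounds on $m$ follow from Jensen's inequality and from the event $P_\alpha=0$. The upper bound follows from $z_+\le2^z$. The derivative bounds hold because $-\partial m/\partial\alpha=\Pr(P_\alpha<k)$ is the probability that the server is busy.

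If $K=\infty$, a visit has $g=\theta-m$ and produces a report of conditional mean $m+1$. Hence
$$s+\bar k=\theta+1,\qquad\text{and so }\bar k\le\theta+1.\tag{5}$$

**Openings.** Let $K\in\{0,\infty\}$. For a visit, let $X$ be the time since the server opened. Let $Y$ be the time from that opening to the first arrival strictly after it. Then $X\ge Y$. At the first visit to each server, set $X=Y=0$. These $N$ visits do not affect any average.

Openings are stopping times. Given the history at an opening, $Y$ is therefore exponential with rate $a$. Up to time $T$, sums over openings and sums over visits differ in at most $2N$ terms. The value of $Y$ in each such term is at most the longest interarrival gap meeting $[0,T]$, whose mean is $O(\log T)$. Thus
$$[Y]=\frac\eta a,\qquad[1-e^{-Y}]=\frac{\eta}{1+a}.\tag{6}$$
Similarly, a bounded function has the same average over the reports that precede visits as over the reports that visits produce.

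## Appendix B: Proof of Lemma 1

Consider a visit whose preceding report is $k$. If $K=0$, then $k=1$ and $g=\theta(1-e^{-X})$. If $K=\infty$, then $m\le\theta$ at the opening, so (4) gives $m\le\theta e^{-X/k}$ at the visit.

In both cases $g\ge\theta(1-e^{-Y/k})$. Given the history at the opening, the right side has mean $\theta/(1+ak)$. By Jensen's inequality,
$$W\ge\Big[\frac{\theta}{1+ak}\Big]\ge\frac{\theta\eta}{1+a\bar k}.\qquad\blacksquare$$

## Appendix C: Proof of Lemma 2

We have $\bar k=1$ if $K=0$. If $K=\infty$, then $\bar k-1\le\theta=e^{-A}$ by (5). Myopic visits to one server are at least $A$ apart, so $A\eta\le N$.

The rest uses a form of the classical greedy argument for scheduling intervals (see, e.g., [10]).

**Claim.** *Let $t_1<t_2<\cdots$ be arrival times with $t_{j+N}\ge t_j+A$ for all $j$. Suppose that a multiset of nonnegative times, called marks, has this property: every arrival time $t$ either is a mark or has at least $N$ marks in $(t-A,t]$. Then $[0,t_j]$ contains at least $j$ marks.*

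Let $n(t)$ count the marks up to time $t$, and use induction on $j$. If $t_j$ is a mark, it adds one to the $j-1$ earlier marks already found. Otherwise $n(t_j)\ge N+n(t_j-A)$. This is at least $j$ when $j\le N$, and at least $N+n(t_{j-N})\ge j$ when $j>N$. The claim follows.

Run the Erlang system, initially empty, on the same arrivals.

**The planner.** By (1), visits at age below $A$ have negative expected surplus. Any other visit gives at most $\theta$ if the customer is admitted, and a negative surplus if it is blocked. So the expected total surplus is at most $\theta$ times the expected number of admissions at age at least $A$.

Let $t_j$ be the times of these admissions. They are distinct, since each customer is admitted at most once. Among any $N+1$ of them, two share a server, so $t_{j+N}\ge t_j+A$. Apply the claim with the Erlang admissions as marks. This gives $W^*\le\theta\eta_A$.

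**The myopic policy.** Now let $t_j$ be the Erlang admission times. For a myopic visit at time $v$ that reports $k$, place marks at $v+\ell A$ for $0\le\ell<\lceil H_k/A\rceil$.

An arrival that makes a visit is a mark. An arrival at time $t$ that makes none finds every server closed, and each server then has a mark in $(t-A,t]$. The claim gives $\eta_A\le\big[\lceil H_k/A\rceil\big]$.

We have $H_1=A$. A report $k\ge2$ occurs only when $K=\infty$, in which case $A\ge1$. Then (4) gives $H_k\le2A+2k\ln2$, so $\lceil H_k/A\rceil\le3+1.4k\le1+5(k-1)$. Therefore
$$\eta_A\le\eta+5[k-1].\tag{7}$$
This is the remaining inequality. $\blacksquare$

## Appendix D: Proofs of Proposition 1 and Corollary 1

Each interval between consecutive visits to a server has length at least $A+X$. Hence $[X]\le N-A\eta$. For $aA>N$, Lemma 2 and (2) give
$$[X]\le N-A\eta\le\frac{N}{aA-N}+5N(\bar k-1).\tag{8}$$

**Proposition 1.** Since $\bar k-1\le e^{-A}$, inequality (8) shows that $A\eta\to N$ and $\limsup A[X]\le N/a$ as $A\to\infty$.

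Every visit other than a server's first has $g\le\theta(1-e^{-X})$. For $K=0$ this is an equality. For $K=\infty$ it follows from (4), because $m=\theta$ at the opening. Also $1-e^{-X}\le1-e^{-Y}+X-Y$. By (6),
$$\frac W\theta\le\frac{\eta}{1+a}+[X]-\frac\eta a,\qquad\text{so}\qquad\limsup\frac{AW}{\theta}\le\frac N{1+a}.$$

Let the planner follow the myopic rule of the gated instance with the same $K$ and with parameter $A'=A+\ln A$. A delay of this form also appears in the single-server analysis of [7]. If $K=0$, every visit has age at least $A'$. If $K=\infty$, every visit has $m\le\theta/A$. In either case its true expected surplus is at least $\theta(1-1/A)$.

By Lemma 2, the planner's visit rate is at least $\eta_{A'}/(1+5e^{-A'})$. By (2), this is $(1-o(1))N/A$. Thus $\liminf AW^*/\theta\ge N$, and the proposition follows. $\blacksquare$

**Corollary 1.** Here $\bar k=1$ and $W\le\theta[X]$, so (8) gives the first bound. For the second, let the planner follow the myopic rule with parameter $A+1$. Each visit has $g\ge\theta(1-1/e)$, and the visit rate is at least $\eta_{A+1}$. Now apply (2). $\blacksquare$

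## Appendix E: Proof of Theorem 2

**The myopic policy.** Call the report $K+1$ *full*, and let $L=\ln(c/\theta)>0$. After any other report, $g\ge\theta-K=1$. After a full report, $g\le\theta-ce^{-\alpha}$, so the server is not visited for time $L$. Hence $[0,T]$ contains at most $N(T/L+1)$ full reports.

Let $U$ be the set of times at which some server's last report is not full. Let $E_t$ be the event that no service clock rings in $(t,t+1]$ and that more than $N(K+1)$ customers arrive in this interval. It is independent of the past, and its probability $p>0$ does not depend on $c$.

If $t\in U$ and $E_t$ occurs, a full report is made in $(t,t+1]$. Otherwise some server would stay open throughout, every arrival would make a visit, and nobody would be blocked. The admissions would then exceed the total capacity. Integrating over $t$ gives
$$p\,\mathbb E\big|U\cap[0,T]\big|\le N\big((T+1)/L+1\big).$$

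So customers arrive during $U$ at rate at most $aN/(pL)$. Any other customer who makes a visit is the first visitor after some full report, and such customers have rate at most $N/L$. No customer gains more than $\theta$. Therefore
$$W\le\frac{\theta N(1+a/p)}{L}.$$

**The planner.** Use only one variable server. Wait $\ln\ln c$ after a report of $1$, and $2\ln c$ after a larger report. Then send the next arrival to that server. All other customers, and all blocked ones, use the reliable server. Take $c\ge3$ so large that $2^{K+1}/c\le1/\ln c$.

After a report of $1$, blocking is impossible because $K\ge1$, so $g\ge1$. After a larger report, the blocking probability is at most $c^{-2}$, so $g\ge1-(1+c)c^{-2}\ge1/2$.

In both cases the visitor finds the server busy with probability at most $1/\ln c$. In the first case this probability is $e^{-\alpha}$, and in the second we use (4). Given the history just before a visit, the expected time to the next visit is thus at most $\ln\ln c+2+1/a$. Summing over visits gives
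$$W^*\ge\frac1{2(\ln\ln c+2+1/a)}.\qquad\blacksquare$$

## Appendix F: Proof of Lemma 3

In Appendices F–H, $K=\infty$. Let $Q_i$ be the number of customers at server $i$, and let $k_i$ be its last report. Write $\mathbb E_t$ for expectation given the history at time $t$, and put
$$m_i=\mathbb E_tQ_i,\qquad M=\min_im_i,\qquad D=(\theta-M)_+,\qquad Z=\sum_iQ_i.$$
Then $W=a\langle D\rangle$ and $\eta\le a$.

A customer who reports $k$ stays for an expected time $k$. Hence $N\langle M\rangle\le\langle Z\rangle\le[k]$. Since $\theta\le D+M$,
$$a\theta\le W+u[k].\tag{9}$$
The first assertion follows from $W^*\le a\theta$. For the second,
$$[k-1]=a\langle M\mathbf 1\{M\le\theta\}\rangle\le u[k].\qquad\blacksquare$$

## Appendix G: Proof of Lemma 4

Steps 1–3 assume only that $\theta\ge300$. They hold at every load.

**Step 1: Very large reports are rare.** Consider a visit with preceding report $k$ and new report $k'=1+(k-P_\alpha)_+$. If $k\le\theta$, then $e^{k'-\theta}\le e$.

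If $k>\theta$, then $\alpha\ge k-\theta$ by (4), because $m\le\theta$ at a visit. Since $\mathbb Ee^{-P_\alpha}\le e^{-\alpha/2}$,
$$\mathbb E_te^{k'-\theta}\le e+e\cdot e^{(k-\theta)/2}\le7+\tfrac12e^{k-\theta}.$$

Sum over the visits in $[0,T]$. Each report is the preceding report of at most one visit. The expectations are finite because no report exceeds the number of arrivals. We obtain $[e^{k-\theta}]\le14\eta$.

While a report $k$ is the latest at its server, that queue is at most $k$, and it is nonempty for an expected time at most $k$. Moreover $k^3\le Ce^{k/2}\le Ce^{k-\theta}$ for $k>2\theta$. Therefore
$$\sum_i\big\langle Q_i^2\mathbf 1\{k_i>2\theta\}\big\rangle\le C\eta.\tag{10}$$

**Step 2: Other reports give accurate estimates.** Let $Q=(k-P_\alpha)_+$ and $m=\mathbb EQ$. If $\alpha\le k$, then $\operatorname{Var}Q\le\alpha$ and $m\le k-\alpha+\sqrt\alpha$. If $\alpha>k$, then $\mathbb EQ^2\le\mathbb E(k-P_k)^2=k$. In both cases,
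$$\operatorname{Var}Q\le k,\qquad m\le(k-\alpha)_++\sqrt k.\tag{11}$$

Let $\varphi(q)=(\theta/2-q)_+^2$. Suppose that $k\le2\theta$ and $m>3\theta/4$. Since $\sqrt{2\theta}\le\theta/12$, inequality (11) gives $k-\alpha\ge2\theta/3$. Hence
$$(\theta/2-Q)_+\le(P_\alpha-\alpha-\theta/6)_+\le\frac{3(P_\alpha-\alpha)^2}{2\theta}.$$
The fourth central moment of $P_\alpha$ is $3\alpha^2+\alpha\le13\theta^2$. So $\mathbb E\varphi(Q)\le30$ in this case.

For any $k$ and $\alpha$ we have $\mathbb E\varphi(Q)\le\varphi(m)+\operatorname{Var}Q$, because $\varphi'$ is $2$-Lipschitz. If $k_i\le2\theta$ and $m_i\le3\theta/4$, then $D\ge\theta/4$, so this variance is at most $2\theta\le8D$. If $k_i>2\theta$, bound it by the second moment. Since $\varphi(m_i)\le\varphi(M)$, all three cases give
$$\mathbb E_t\varphi(Q_i)\le\varphi(M)+8D+30+\mathbf 1\{k_i>2\theta\}\,\mathbb E_tQ_i^2.\tag{12}$$

**Step 3: Level crossings.** For $q\ge1$, the numbers of moves of $Q_i$ from $q-1$ to $q$ and from $q$ to $q-1$ differ by at most one. The former are the visits that report $q$. The latter occur at rate $1$ while $Q_i=q$.

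Thus, for any convex $f\ge0$ that vanishes on $[\theta,\infty)$,
$$\sum_i\big\langle f(Q_i)\mathbf 1\{Q_i>0\}\big\rangle=[f(k)]\ge a\langle f(M+1)\rangle.\tag{13}$$
The inequality is Jensen's. Arrivals that make no visit have $M>\theta$, so they contribute nothing to its right side.

**Step 4: The surplus is at least of order $N$.** Call a report *low* if $k\le\theta-1/2$, and *high* if $k>\theta+1/2$. Exactly one integer is neither, and we call it *middle*. Let $f_{\rm l},f_{\rm m},f_{\rm h}$ be the long-run fractions of the three types.

After a high report $k$, put $y=k-\theta$. The next visit to that server has age $\alpha\ge y$, and its report is low if $P_\alpha\ge y+3/2$. This has probability at least
$$p_0=\inf_{y\ge1/2}\Pr(P_y\ge y+3/2).$$
The constant $p_0$ is positive: the probability is bounded away from zero on bounded sets of $y$, and it tends to $1/2$ by the central limit theorem. Hence $f_{\rm l}\ge p_0f_{\rm h}$.

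After a middle report, the next report is middle only if $P_\alpha=1$, which has probability at most $1/e$. Hence $f_{\rm l}+f_{\rm h}\ge f_{\rm m}/2$. These inequalities give $f_{\rm l}+f_{\rm h}\ge1/3$, and then $f_{\rm l}\ge p_0/6$.

A visit after a low report has $g\ge1/2$, and all visits have $g\ge0$. So $s\ge p_0/12$. Since $u\le1$, relations (5) and (9) give $a\theta\le\eta(\theta+1)$. Thus $\eta\ge a/2\ge N/4$, and
$$N\le CW.\tag{14}$$

**Step 5: Servers are sometimes idle.** Let $J$ be the number of idle variable servers. Put $\pi_z=\langle\mathbf 1\{Z=z\}\rangle$ and $J_z=\langle J\mathbf 1\{Z=z\}\rangle$.

The total $Z$ falls at rate $N-J$ and rises at rate at most $a\le N$. Counting crossings gives $N\pi_{z+1}-J_{z+1}\le N\pi_z$. Also $N\pi_0=J_0$. By induction, $N\pi_z\le\langle J\rangle$ for every $z$.

We have $\langle Z\rangle\le[k]\le N(\theta+1)$. By Markov's inequality, the values $z<2N(\theta+1)$ carry mass at least $1/2$. There are at most $3N\theta$ of them, so
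$$\langle J\rangle\ge\frac1{6\theta}.\tag{15}$$

**Step 6: Combining the estimates.** Apply (13) to $\varphi$. Since $\varphi(0)=\theta^2/4$ and $\varphi(M+1)\ge\varphi(M)-2D$,
$$\sum_i\langle\varphi(Q_i)\rangle\ge\frac{\theta^2}4\langle J\rangle+a\langle\varphi(M)\rangle-2a\langle D\rangle.$$
Bound the left side by (10) and (12), and use (15). This gives
$$\frac\theta{24}\le(N-a)\langle\varphi(M)\rangle+10N\langle D\rangle+CN.$$

Now $\varphi(M)\le\theta D/2$ and $(N-a)\theta<2N$, so the first term on the right is at most $N\langle D\rangle$. Also $N\langle D\rangle\le2W$, because $a>N/2$. With (14), we conclude that $\theta\le CW$. $\blacksquare$

## Appendix H: Proof of Theorem 3

The lower bound $1+a$ is Proposition 1. For the upper bound, let $u\le1$ and consider four cases.

1. *$\theta\le1/e$.* Put $\delta=\bar k-1$. Then $\delta\le1/e$ by (5), and $\delta\le2u$ by Lemma 3. Lemmas 1 and 2 give
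$$\frac{W^*}W\le(1+5\delta)(1+a\bar k)\le(1+a)(1+8\delta)\le(1+a)(1+16u).$$

2. *$\theta>1/e$, and either $\theta<300$ or $u\le1/2$.* Then $\bar k\le301$ by (5) or by Lemma 3. Lemma 1 gives $\bar k/s\le e\bar k(1+a\bar k)\le C(1+a)$. By Lemma 3, $W^*/W\le1+Cu(1+a)$.

3. *$\theta\ge300$, $u>1/2$ and $(1-u)\theta\ge2$.* Lemma 3 gives $\bar k\le1/(1-u)\le\theta/2$. Then $s\ge\bar k$ by (5), so $W^*/W\le1+u$.

4. *$\theta\ge300$, $u>1/2$ and $(1-u)\theta<2$.* Lemma 4 gives $W^*/W\le a\theta/W\le Ca\le2Cu(1+a)$.

In each case the ratio is at most $(1+a)(1+Cu)$ for a suitable absolute constant $C$.

Finally, fix $a>N$ and let $\theta\to\infty$. Put $\psi(q)=(\theta-q)_+$, so that $\psi(Q_i)\le D+(m_i-Q_i)_+$. If $k_i\le2\theta$, the last term has conditional mean at most $\sqrt{2\theta}$ by (11). Otherwise it is at most $m_i\le\mathbb E_tQ_i^2$. By (10) and (13),
$$a\langle D\rangle-a\le\sum_i\langle\psi(Q_i)\rangle\le N\langle D\rangle+N\sqrt{2\theta}+Ca.$$
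Since $a>N$, this gives $W=O(\sqrt\theta)$.

The planner can send each arrival to one fixed variable server with probability $1/(2a)$. That server is an M/M/1 queue of load $1/2$, whose mean queue length is $1$. Thus $W^*\ge(\theta-1)/2$, and $W^*/W\to\infty$. $\blacksquare$

## Appendix I: Proof of Theorem 4

Set $c=(1-\mu)^{-N}-1$ and take $0<r_1<c$. Choose $r_2,h>0$ so that $R_2(0)=r_1+1$ and, if $K\ge1$, also $R_2(1)=r_1-c$. This is possible because (3) gives
$$R_2(1)=\beta R_2(0)-h\,\frac{1-\beta}{1-\rho}.$$

A visit now has surplus $1$ if it finds nobody, surplus $-c$ if it finds one customer, and surplus at most $-c$ otherwise. A server with report $1$ of age $\alpha$ therefore offers expected surplus
$$1-(1-\mu)^{\alpha-N}.$$
Start with all reports equal to $1$ and with ages $1,\dots,N$.

The planner sends the second customer to the oldest server, whose age is then $N+1$. It sends everybody else, and that customer if blocked, to the reliable server. Hence $V^*\ge\rho\mu$.

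The first myopic customer visits the server of age $N$, since [1] resolves indifference in favor of the variable server. Its expected surplus is zero. If blocked, it uses the reliable server, because all other servers offer negative surplus.

If $K=0$, the new report is $1$ and the ages are again $1,\dots,N$. The same step repeats forever, so $V^{(m)}=r_1/(1-\rho)$. Letting $r_1\to0$ makes the ratio diverge for each fixed $\rho$.

If $K\ge1$, the visited server next shows a report of $1$ or $2$ of age $1$, and all other ages are at most $N$. So the second customer also has expected surplus zero. No later customer gains more than $1$, which gives $V^{(m)}\le(r_1+\rho^2)/(1-\rho)$. Taking $r_1=\rho^2$ and letting $\rho\to0$, we obtain
$$\frac{V^*}{V^{(m)}}\ge\frac{\mu(1-\rho)}{2\rho}\to\infty.\qquad\blacksquare$$
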